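# Optimal Ex Post Individually Rational Selling under Risk Aversion with One Unit or Many Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse dynamic pricing asks which prices protect the revenue from a fixed capacity. We ask what a firm can achieve if it may also choose the way it sells. Customers are risk neutral, wait until the end of the selling horizon, and have unit demand with an i.i.d. regular willingness-to-pay. The firm may use any Bayesian incentive compatible and ex post individually rational mechanism. Rebates are allowed, including to customers who obtain no unit.

We determine an exactly optimal mechanism for every concave utility function and for Conditional Value-at-Risk (CVaR) at every level, provided that there is one unit or that the number of customers exceeds a threshold depending only on the distribution. The reserve price rises with the surplus already created, and revenue equals the realized surplus up to a fixed cap. Whenever customers outnumber units, the optimal CVaR at levels below an explicit threshold equals that of perfect price discrimination. If there is one unit and losers cannot be paid, CVaR is maximized by a list price, followed by a discrete markdown and a descending auction.

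**Keywords:** Revenue Management, Risk Management, Conditional Value-at-Risk, Mechanism Design, Strategic Customers

## 1 Introduction

The owner of a house and the promoter of a single concert sell only once, so they care about poor outcomes as well as about the average. Gönsch et al. (2018) model such a seller as a firm that posts prices to maximize the CVaR of total revenue. For one unit, they prove that the optimal price stays at the Value-at-Risk (VaR) for a while before it declines. For several units, they observe numerically that total revenue never exceeds the VaR and usually equals it.

These findings raise a more basic question. How much of the revenue risk is inherent in uncertain demand, and how much is caused by selling through posted prices? For a risk-neutral firm, the best way to sell is known from Myerson (1981). A risk-averse firm can remove all risk if customers accept bets that they may lose (Eső and Futó 1999). Consumers, however, are rarely willing to pay for nothing or to pay more than a product is worth to them. We therefore require ex post individual rationality. To our knowledge, the jointly optimal allocation and payments of a risk-averse seller have not been determined under this requirement.

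The firm faces two evident limits. In each scenario, revenue cannot exceed the *surplus*, which is the total willingness-to-pay (WTP) of the customers served. On average, the firm must also leave customers their information rents. Our results are as follows.

- **The optimal mechanism (Theorem 1).** Let WTP be i.i.d. and regular. With one unit, or with any capacity and sufficiently many customers, the two limits are the only ones. For every concave utility function and for CVaR, an optimal mechanism earns exactly $\min\{\text{surplus},K\}$ for a constant $K$ and allocates by an explicit rule.
- **The lower tail (Theorem 2).** If customers outnumber units and the probability level is below an explicit threshold, private information does not reduce CVaR at all. This holds for arbitrary independent continuous distributions and in markets of every size.
- **List price and markdown (Theorem 3).** With one unit, i.i.d. regular WTP and no payments to losers, the CVaR-optimal mechanism at any level below 1 is a price path. It starts at a list price equal to the VaR, drops by a discrete amount, and then declines to a floor.

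These results rest on assumptions that posted prices do not need. Customers must wait, be risk neutral and know the distribution. Theorems 1 and 2 use rebates that may go to customers who are not served. For several units, the threshold on the number of customers in Theorem 1 is not optimized and may be very large.

Section 2 reviews related work, and Section 3 introduces the model. Section 4 treats arbitrary capacity, and Section 5 treats one unit without payments to losers. Section 6 gives examples, and Section 7 concludes. All proofs are in the supplement.

## 2 Literature review

### 2.1 Risk-averse dynamic pricing

The standard risk-neutral model is due to Gallego and van Ryzin (1994). Risk aversion has been added through a variance penalty (Feng and Xiao 1999), a revenue target (Levin et al. 2008), utility functions (Li and Zhuang 2009) and CVaR (Gönsch et al. 2018). These papers take posted prices as given. We use the demand model of Gönsch et al. (2018), with one customer per period, and make the selling format a decision.

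### 2.2 Auctions with a risk-averse seller

Eső and Futó (1999) obtain constant revenue at the expense of ex post individual rationality. Waehrer et al. (1998) show that the first-price auction is the least risky efficient single-unit auction in which only the winner pays. Bojko et al. (2024) minimize risk for a given allocation rule with nonnegative payments, and show that paying one's bid is no longer least risky with several units. Hu et al. (2010) optimize the reserve price within standard formats.

Sundararajan and Yan (2020) find the optimal dominant-strategy auction for one unit and give approximations for several. Bhalgat et al. (2012) give constant-factor approximations for several units, including against ex post individually rational Bayesian mechanisms without positive transfers. They note the absence of a succinct characterization of optimal mechanisms. Our characterization applies when positive transfers are allowed. Such transfers occur in practice in Amsterdam real estate auctions, which pay a premium to a losing bidder (Goeree and Offerman 2004). Galavotti et al. (2011) study the related problem of combining ex post individual rationality with budget balance.

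Several of our tools are borrowed. The capped form of revenue mirrors the optimality of deductibles in insurance (Arrow 1963). Lemma 1 is a continuous version of the supply-demand theorem of Gale (1957), in the spirit of Border (1991). One step of Lemma 2 resamples coordinates as in Efron and Stein (1981). The main new step is to prove that the resulting supply-demand inequalities hold.

Theorem 3 is related to two strands. Buy prices are known to benefit risk-averse sellers within particular formats (Hidvégi et al. 2006, Mathews and Katzman 2006). Pooling of the highest types is familiar from auctions with budget-constrained bidders (Laffont and Robert 1996), including the winner-pays-bid case (Feng and Hartline 2018). In our setting, the seller's risk preference creates the cap on payments.

## 3 Modeling risk aversion in the choice of a selling mechanism

### 3.1 Setting and notation

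A firm has $C$ perishable units. One customer arrives in each of $T\ge 2$ periods, and $1\le C\le T$. Customer $i$ wants one unit, has the private WTP $v_i\in[0,1]$, is risk neutral, and remains available until the end of the horizon. Unless stated otherwise, the $v_i$ are i.i.d. with distribution function $F$, and two properties hold.

**P.1.** The density $f$ is positive and continuously differentiable on $[0,1]$.

**P.2.** The virtual value $\varphi(t)=t-(1-F(t))/f(t)$ satisfies $\varphi'>0$.

P.2 is the usual regularity condition, under which revenue is strictly concave in the probability of a sale. The monopoly price $r\in(0,1)$ solves $\varphi(r)=0$.

A *mechanism* maps reported WTPs, possibly at random, to allocations $x_i\in\{0,1\}$ with $\sum_i x_i\le C$ and to bounded payments $\pi_i$. It is *admissible* if

- truthful reporting is a Bayesian equilibrium, and
- $\pi_i\le v_ix_i$ for every customer in every realization.

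Payments may be negative. By the revelation principle, the restriction to truthful mechanisms is without loss. Every dynamic pricing policy, viewed as a sequence of take-it-or-leave-it offers, is admissible.

Revenue, surplus and virtual surplus are
$$R=\sum_i\pi_i,\qquad W=\sum_i v_ix_i,\qquad \Phi=\sum_i\varphi(v_i)x_i .$$
Let $v_{(1)}\ge\dots\ge v_{(T)}$ be the ordered WTPs. We put $W_k=\sum_{j\le k}v_{(j)}$ and $\Phi_k=\sum_{j\le k}\varphi(v_{(j)})$, with $W_0=\Phi_0=0$. We write $a\wedge b=\min\{a,b\}$ and $\mathbb E[Z;A]=\mathbb E[Z1_A]$.

### 3.2 Risk-neutral selling

Let $\bar x_i(t)$ be the probability that customer $i$ is served when $v_i=t$. Let $U_i(t)$ be his expected utility, also called his *rent*. By Myerson (1981), truthful reporting is an equilibrium if and only if every $\bar x_i$ is nondecreasing and
$$U_i(t)=U_i(0)+\int_0^t\bar x_i(s)\,ds. \tag{1}$$
In that case, $\mathbb E R=\mathbb E\Phi-\sum_iU_i(0)$. Hence every admissible mechanism satisfies
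$$R\le W\qquad\text{and}\qquad \mathbb E R\le\mathbb E\Phi. \tag{2}$$
A risk-neutral firm maximizes $\Phi$. It serves those of the $C$ highest customers whose WTP is at least $r$.

### 3.3 Problem statement

The firm chooses an admissible mechanism to maximize one of two objectives. The first is $\mathbb E u(R)$, where $u:\mathbb R\to\mathbb R$ is concave and nondecreasing. The second is the mean of the worst $\alpha$-fraction of revenues, for $\alpha\in(0,1]$. By Rockafellar and Uryasev (2002), it equals
$$\mathrm{CVaR}_\alpha(R)=\max_{y\in\mathbb R}\frac1\alpha\Big\{\mathbb E[R\wedge y]-(1-\alpha)y\Big\}. \tag{3}$$
For $\alpha<1$, the maximizers in (3) are the $\alpha$-quantiles of $R$.

## 4 Optimal mechanisms for arbitrary capacity

### 4.1 An upper bound

Let $\tau:[0,\infty)\to[0,r]$ be nondecreasing. The *sliding-reserve rule* with reserve function $\tau$ serves the $k$-th highest customer if and only if
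$$k\le C\qquad\text{and}\qquad v_{(k)}\ge\tau(W_{k-1}). \tag{4}$$
The firm thus works down the list of customers and raises its reserve price as surplus accumulates. A customer who is served remains served if his WTP increases.

Given a cap $K\in[0,C]$ and a supergradient $\theta\ge0$ of $u$ at $K$, let
$$h(w)=u(w\wedge K)-\theta\,(w\wedge K).$$
If $\theta>0$, define $\tau(w)$ as the unique solution $t\in(0,r]$ of
$$h(w+t)-h(w)+\theta\varphi(t)=0. \tag{5}$$
If $\theta=0$, put $\tau(w)=0$ when $u(w)<u(K)$ and $\tau(w)=r$ otherwise. In both cases, $\tau$ is nondecreasing and $\tau(w)=r$ for $w\ge K$.

**Proposition 1** *Assume P.1 and P.2. For all $T$, $C$ and $u$, there is a pair $(K,\theta)$ whose sliding-reserve rule satisfies*
$$\mathbb E[W\wedge K]=\mathbb E\Phi. \tag{6}$$
*For any such pair, no admissible mechanism has an expected utility above $\mathbb E u(W\wedge K)$, where $W$ is the surplus of this rule.*

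The bound uses only (2). The pair $(K,\theta)$ lies on a curve, so finding it amounts to solving one equation in one parameter.

### 4.2 Attaining the bound

**Theorem 1** *Assume P.1 and P.2. There is a number $T_0$, depending only on $F$, such that the following holds whenever $C=1$ or $T\ge T_0$. For every concave nondecreasing $u$, the sliding-reserve rule of Proposition 1 is the allocation rule of an admissible mechanism with*
$$R=W\wedge K\quad\text{almost surely.}$$
*This mechanism maximizes $\mathbb Eu(R)$ among all admissible mechanisms. If $u$ is strictly concave, every optimal mechanism has this allocation and this revenue almost surely.*

In this mechanism, every customer served is charged his full WTP. The firm keeps at most $K$ and returns the excess $(W-K)^+$ as rebates. Customers report truthfully because their expected rebates equal the rents (1). All rents are therefore paid in good scenarios.

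Equation (6) ensures that the excess covers the rents in total. The difficulty is that a customer type can be paid only in scenarios in which it is present, and a low WTP makes a good scenario less likely. The proof shows that every set of types nevertheless has access to enough of the excess. It establishes the existence of the individual rebates without giving a general formula for them.

The threshold $T_0$ is the same for all capacities and utility functions, and optimality above it is exact.

**Corollary 1** *Under the assumptions of Theorem 1, the optimal $\mathrm{CVaR}_\alpha$ for $\alpha\in(0,1]$ is*
$$\max_{y\in[0,C]}\ \min_{\theta\in[0,1]}\ \frac1\alpha\Big\{\mathbb E\max_{0\le k\le C}\big[(1-\theta)(W_k\wedge y)+\theta\Phi_k\big]-(1-\alpha)y\Big\}. \tag{7}$$
*It is attained by the mechanism of Theorem 1 for $u(z)=z\wedge y$, where $y$ is a maximizer in (7).*

Formula (7) involves two scalars and an expectation over order statistics. No dynamic program over probability levels is needed.

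### 4.3 The lower tail in markets of any size

A firm that observed every WTP in advance could earn $W_C$. The next result shows that an uninformed firm can earn the same in all sufficiently bad scenarios. It requires neither P.1 and P.2 nor a large market.

**Theorem 2** *Let $C<T$, and let the $v_i$ be independent with continuous, possibly different, distribution functions on $[0,1]$. Let $K_0$ solve*
$$\mathbb E[W_C\wedge K_0]=C\,\mathbb E v_{(C+1)}. \tag{8}$$
*There is an admissible mechanism that serves the $C$ highest customers and earns $W_C\wedge K_0$ almost surely. For every $0<\alpha\le\alpha^*:=\mathbb P(W_C\le K_0)$, it maximizes $\mathrm{CVaR}_\alpha$ among all admissible mechanisms, and the optimal value is $\mathrm{CVaR}_\alpha(W_C)$.*

One mechanism is optimal for the whole range $\alpha\le\alpha^*$. Within this range, the firm need not calibrate its probability level. The same mechanism yields a version of the theorem of Bulow and Klemperer (1996) for all risk-averse sellers at once.

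**Corollary 2** *Assume P.1 and P.2. The mechanism of Theorem 2 with $T+C$ customers is at least as good as every admissible mechanism with $T$ customers, for every concave nondecreasing $u$ and for $\mathrm{CVaR}_\alpha$ at every level.*

## 5 Structural properties for $C=1$ without payments to losers

A firm may be unwilling to pay customers who buy nothing, for example because this would attract sham bidders. We call a mechanism *winner-pay* if $\pi_i=0$ whenever $x_i=0$.

For $0<\ell<z<1$, define
$$b(t)=t-\frac{\int_\ell^tF(s)^{T-1}ds}{F(t)^{T-1}},\qquad \chi(z)=\frac{1-F(z)^T}{T(1-F(z))},\qquad y=z-\frac{\int_\ell^zF(s)^{T-1}ds}{\chi(z)}. \tag{9}$$
Since $\chi(z)>F(z)^{T-1}$, we have $b(z)<y$. The *list-price mechanism* with parameters $(\ell,z)$ has two phases.

1. Throughout the horizon, the firm collects sealed orders at the list price $y$. Customers with $v_i\ge z$ order, and one of them is drawn at random at the end.
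2. If nobody has ordered, the price drops to $b(z)$ and then falls continuously to the floor $\ell$. A customer with $v_i\in[\ell,z)$ buys at $b(v_i)$ if the unit is still available.

A customer who orders wins with probability $\chi(z)$. The described behavior satisfies (1) and is therefore an equilibrium.

**Theorem 3** *Assume P.1 and P.2, $C=1$ and $\alpha\in(0,1)$. Some list-price mechanism maximizes $\mathrm{CVaR}_\alpha$ among all admissible winner-pay mechanisms. Its list price is an $\alpha$-quantile of its revenue, and its floor is strictly below the monopoly price.*

The constant price at the VaR found by Gönsch et al. (2018) thus persists when customers are strategic and the firm may choose any winner-pay format. What changes is the end of the constant phase. Since ordering at the list price raises the chance of winning by a discrete amount, the next price at which anyone buys is lower by a discrete amount.

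## 6 Numerical examples

Both examples use one unit and uniformly distributed WTP.

### 6.1 Illustration of the rebates

Let $T=2$. Equation (8) reads $K_0-K_0^3/3=1/3$, so $K_0\approx0.347$ and $\alpha^*=K_0^2\approx0.121$. The higher customer obtains the unit and is charged his WTP. If the lower customer has WTP $t$, he receives the share
$$\frac{t^2}{(1-K_0)^2}\quad\text{for }t\le K_0,\qquad\qquad \frac13\left(1-\frac{1-2K_0-2K_0^2}{(1+t-2K_0)^2}\right)\quad\text{for }t>K_0$$
of the excess $(v_{(1)}-K_0)^+$. The winner receives the rest. Integration shows that a customer with WTP $t$ expects a rebate of $t^2/2$, as (1) requires.

### 6.2 Comparison of selling formats

Let $T=10$, as in the examples of Gönsch et al. (2018). Then $K_0\approx0.830$ and $\alpha^*\approx0.155$. The first column of Table 1 evaluates their Proposition 7, and the last equals $\frac{10}{11}\alpha^{1/10}$.

**Table 1:** Optimal CVaR for $T=10$, $C=1$

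| $\alpha$ | Dynamic pricing | Winner-pay (Theorem 3) | All admissible mechanisms (Theorem 2) |
|---|---|---|---|
| 0.05 | 0.531 | 0.625 | 0.674 |
| 0.10 | 0.571 | 0.667 | 0.722 |

For $\alpha=0.1$, the list price is about $0.73$, the markdown leads to $0.67$, and the floor is $0.38$. The first improvement in each row comes from customers who wait and compete. The second comes from rebates.

## 7 Conclusions

For i.i.d. regular WTP and either one unit or sufficiently many customers, we have solved the selling problem of a risk-averse firm over all admissible mechanisms. The solution consists of a sliding reserve price and a cap on revenue.

### 7.1 Managerial implications

When customers are patient and risk neutral, the selling format can matter a great deal. In Table 1, the best format raises CVaR by about 27% over optimal dynamic pricing. The firm should grant its discounts when demand turns out to be strong. It should accept customers below the monopoly price only while the surplus is short of the cap. A seller of a single unit who cannot pay losers should hold a list price and then mark it down in one step before letting it decline.

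### 7.2 Extensions

- Theorem 1 also covers finite mixtures of CVaRs, including combinations of mean and CVaR. One applies (3) to each term and argues as for Corollary 1.
- The proof of Theorem 2 applies when the sets of customers that can be served form a matroid. One replaces $\min\{C,N(t)\}$ in (13) below by the rank of $\{i:v_i>t\}$, and the right-hand side of (8) by the expected Vickrey revenue.

### 7.3 Future research

For $C\ge2$ and $T<T_0$, we have determined the optimum only for CVaR with $\alpha\le\alpha^*$. Otherwise, Proposition 1 is an upper bound, and Lemma 1 states exactly when its allocation and revenue can be implemented. Further open cases are several units without payments to losers, customers who must be served on arrival, and customers who are themselves risk averse.

## References

Arrow, K. J. 1963. Uncertainty and the welfare economics of medical care. *American Economic Review*, 53 (5), 941–973.

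Bhalgat, A., T. Chakraborty, S. Khanna. 2012. Mechanism design for a risk averse seller. *Proceedings of WINE*. Extended version: Mechanism design and risk aversion, arXiv:1107.4722.

Bojko, M., P. McAfee, R. Paes Leme, B. Sivan, S. Vassilvitskii. 2024. Revenue variance minimization: Beyond first price auctions. arXiv:2403.04856, revised version.

Border, K. C. 1991. Implementation of reduced form auctions: A geometric approach. *Econometrica*, 59 (4), 1175–1187.

Bulow, J., P. Klemperer. 1996. Auctions versus negotiations. *American Economic Review*, 86 (1), 180–194.

Efron, B., C. Stein. 1981. The jackknife estimate of variance. *Annals of Statistics*, 9 (3), 586–596.

Eső, P., G. Futó. 1999. Auction design with a risk averse seller. *Economics Letters*, 65 (1), 71–74.

Feng, Y., J. D. Hartline. 2018. An end-to-end argument in mechanism design (prior-independent auctions for budgeted agents). *Proceedings of FOCS*. arXiv:1804.01977.

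Feng, Y., B. Xiao. 1999. Maximizing revenues of perishable assets with a risk factor. *Operations Research*, 47 (2), 337–341.

Galavotti, S., N. Muto, D. Oyama. 2011. On efficient partnership dissolution under ex post individual rationality. *Economic Theory*, 48 (1), 87–123.

Gale, D. 1957. A theorem on flows in networks. *Pacific Journal of Mathematics*, 7 (2), 1073–1082.

Gallego, G., G. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 40 (8), 999–1020.

Goeree, J. K., T. Offerman. 2004. The Amsterdam auction. *Econometrica*, 72 (1), 281–294.

Gönsch, J., M. Hassler, R. Schur. 2018. Optimizing conditional value-at-risk in dynamic pricing. *OR Spectrum*, 40 (3), 711–750.

Hidvégi, Z., W. Wang, A. B. Whinston. 2006. Buy-price English auction. *Journal of Economic Theory*, 129 (1), 31–56.

Hu, A., S. A. Matthews, L. Zou. 2010. Risk aversion and optimal reserve prices in first- and second-price auctions. *Journal of Economic Theory*, 145 (3), 1188–1202.

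Kirkegaard, R. 2006. A short proof of the Bulow-Klemperer auctions vs. negotiations result. *Economic Theory*, 28 (2), 449–452.

Laffont, J.-J., J. Robert. 1996. Optimal auction with financially constrained buyers. *Economics Letters*, 52 (2), 181–186.

Levin, Y., J. McGill, M. Nediak. 2008. Risk in revenue management and dynamic pricing. *Operations Research*, 56 (2), 326–343.

Li, M. Z., W. Zhuang. 2009. Risk-sensitive dynamic pricing for a single perishable product. *Operations Research Letters*, 37 (5), 327–332.

Mathews, T., B. Katzman. 2006. The role of varying risk attitudes in an auction with a buyout option. *Economic Theory*, 27 (3), 597–613.

McDiarmid, C. 1989. On the method of bounded differences. *Surveys in Combinatorics*, Cambridge University Press, 148–188.

Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research*, 6 (1), 58–73.

Rockafellar, R. T., S. Uryasev. 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance*, 26 (7), 1443–1471.

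Sundararajan, M., Q. Yan. 2020. Robust mechanisms for risk-averse sellers. *Games and Economic Behavior*, 124, 644–658.

Waehrer, K., R. M. Harstad, M. H. Rothkopf. 1998. Auction form preferences of risk-averse bid takers. *RAND Journal of Economics*, 29 (1), 179–192.

# Supplement

## S.1 Proof of Proposition 1

*The reserve function.* The function $u(z)-\theta z$ is concave and maximal at $K$. Hence $h(w)=\max_{z\le w}\{u(z)-\theta z\}$, and $h$ is concave and nondecreasing. For $\theta>0$, the left-hand side of (5) is continuous and strictly increasing in $t$, negative at $0$, nonnegative at $r$, and nonincreasing in $w$. Thus $\tau$ is well defined and nondecreasing.

*The bound.* Consider an admissible mechanism with quantities $R',W',\Phi'$. Since $R'\le W'$, we have $u(R')\le h(W')+\theta R'$. By (2) and the monotonicity of $h$ and $\varphi$,
$$\mathbb Eu(R')\le\mathbb E[h(W')+\theta\Phi']\le\mathbb E\max_{0\le k\le C}[h(W_k)+\theta\Phi_k]. \tag{10}$$

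The sliding-reserve rule attains the inner maximum. For $\theta>0$, the increment from $k-1$ to $k$ is nonnegative exactly when $v_{(k)}\ge\tau(W_{k-1})$, and these $k$ form an initial segment. For $\theta=0$, the rule serves $C$ customers or reaches a surplus at which $h$ is maximal. Under (6), the right-hand side of (10) therefore equals
$$\mathbb E[h(W)+\theta(W\wedge K)]=\mathbb Eu(W\wedge K).$$

*Existence.* The pairs $(K,\theta)$ with $K\in[0,C]$ and $\theta$ a supergradient at $K$ form a connected curve, along which $K$ is nondecreasing and $\theta$ is nonincreasing. Let $D=\mathbb E\Phi-\mathbb E[W\wedge K]$.

On the part of the curve with $\theta>0$, each $\tau(w)$ depends continuously on the pair. The event $v_{(k)}=\tau(W_{k-1})$ has probability zero, because $v_{(k)}$ has a density given the higher WTPs. By dominated convergence, $D$ is continuous on this part. At $K=0$, the rule is the risk-neutral one, so $D>0$. At $K=C$, we have $D=\mathbb E[\Phi-W]<0$. If $\theta>0$ on the whole curve, $D$ has a zero.

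Otherwise, let $K^*\in[0,C]$ be the smallest nonnegative maximizer of $u$. Consider the rule with $\tau(w)=0$ for $w<K^*$ and $\tau(w)=r$ for $w\ge K^*$. Suppose that $D$ has no zero with $\theta>0$. We claim that this rule satisfies $\mathbb E\Phi\ge\mathbb E[W\wedge K^*]$.

For $K^*=0$, the claim is clear. For $K^*>0$, let $(K,\theta)\to(K^*,0)$ along the part with $\theta>0$, on which $D>0$. For $w\ge K^*$, the reserve is $r$ throughout. For $w<K^*$ and $t>0$, the left-hand side of (5) tends to $u(w+t)-u(w)>0$, so the reserve tends to $0$. The allocations converge almost surely, which proves the claim.

Since also $\mathbb E\Phi\le\mathbb E W=\mathbb E[W\wedge C]$, some $K\in[K^*,C]$ satisfies (6). The rule under consideration is the one that belongs to $(K,0)$. ∎

## S.2 When rents can be paid from a given budget

In Sections S.2 and S.3, the $v_i$ are independent with continuous distribution functions $F_i$. For measurable sets $B_i\subseteq[0,1]$, we write $\mathbf B=B_1\times\dots\times B_T$.

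**Lemma 1** *Let $S(v)\ge0$ and $U_i(v_i)\ge0$ be bounded and measurable, with $\mathbb ES=\sum_i\mathbb EU_i$. The following are equivalent.*

*(i) There are bounded rebates $\rho_i(v)\ge0$ with $\sum_i\rho_i=S$ almost surely and $\mathbb E\rho_i(t,v_{-i})=U_i(t)$ for all $i$ and $t$.*

*(ii) For all $\mathbf B$,*
$$\mathbb E[S;v\in\mathbf B]\le\sum_i\mathbb E[U_i;v_i\in B_i]. \tag{11}$$

*If $S$ is symmetric and $F_i$ and $U_i$ do not depend on $i$, it suffices to check (11) for $B_1=\dots=B_T$.*

*Proof.* Statement (i) gives $\mathbb E[S;v\in\mathbf B]\le\sum_i\mathbb E[\rho_i;v_i\in B_i]$, which is (11).

Conversely, the nonnegative vectors $\rho$ with sum $S$ form a convex, weakly compact subset of $L^2$. The same is true of their images $(\mathbb E[\rho_i\mid v_i])_i$. If $(U_i)_i$ is not such an image, separation yields $g_i\in L^2(F_i)$ with
$$\sum_i\mathbb E[g_iU_i]<\min_\rho\sum_i\mathbb E[g_i\rho_i]=\mathbb E\big[S\min_ig_i(v_i)\big].$$
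By truncation, we may take the $g_i$ bounded. Adding a common constant changes both sides equally, so we may take them nonnegative. Integrating (11) for $B_i=\{g_i>s\}$ over $s\ge0$ gives the opposite inequality, a contradiction.

We thus obtain rebates with the right conditional expectations for almost all $t$. For each exceptional $t$, put $\rho_i(t,\cdot)=U_i(t)$. This changes the sum only on a null set.

In the symmetric case, apply the argument to the single function $t\mapsto\frac1T\sum_i\mathbb E[\rho_i\mid v_i=t]$. Separation then yields one common $g$. Averaging the resulting rebates over all permutations of the customers gives (i). ∎

## S.3 An inequality for marginal contributions

Let $G:[0,1]^T\to\mathbb R$ be continuous and nondecreasing. Define the marginal contributions
$$m_i(v)=G(v)-G(0,v_{-i}),\qquad M_i(t)=\mathbb E\,m_i(t,v_{-i}).$$
Assume that $m_i$ is nonincreasing in $v_j$ for all $j\ne i$. For a number $K$, let
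$$\Psi_G(\mathbf B)=\sum_i\mathbb E[M_i;v_i\in B_i]-\mathbb E[(G-K)^+;v\in\mathbf B].$$

**Lemma 2** *(a) Replacing each $B_i$ by an interval $[0,t_i]$ of the same probability does not increase $\Psi_G$.*

*(b) Let $B_i=[0,t_i]$ and $\beta=\mathbb P(v\in\mathbf B)\in(0,1)$. Let $Y,Y'$ be independent copies of $v$ conditioned on $\mathbf B$, and put*
$$\kappa=\mathbb E\Big[G-\sum_im_i1_{\{v_i\notin B_i\}}\,\Big|\,v\notin\mathbf B\Big],\qquad \sigma=\min_j\mathbb E\big[m_j(Y)\wedge m_j(Y_j',Y_{-j})\big].$$
*Then*
$$\Psi_G(\mathbf B)-\Psi_G([0,1]^T)\ge(1-\beta)(\kappa-K),\qquad \Psi_G(\mathbf B)\ge\beta\big[(T-1)\sigma-(\kappa-K)^+\big]. \tag{12}$$

*(c) If $\mathbb E(G-K)^+=\sum_i\mathbb EM_i$, then $\Psi_G(\mathbf B)\ge0$ for all $\mathbf B$.*

*Proof of (a).* With the other sets fixed, $\Psi_G$ is a constant plus $\int_{B_i}(M_i-s_i)\,dF_i$, where
$$s_i(t)=\mathbb E[(G(t,v_{-i})-K)^+;\ v_j\in B_j\text{ for all }j\ne i].$$
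For $t<t'$,
$$s_i(t')-s_i(t)\le\mathbb E[G(t',v_{-i})-G(t,v_{-i})]=M_i(t')-M_i(t).$$
Thus $M_i-s_i$ is nondecreasing, and a lower interval minimizes the integral among sets of given probability. Apply this for $i=1,\dots,T$ in turn.

*Proof of (b).* The left-hand side of the first inequality equals
$$\mathbb E[(G-K)^+;v\notin\mathbf B]-\sum_i\mathbb E[m_i;v_i\notin B_i].$$
The first inequality therefore follows from $(G-K)^+\ge G-K$.

For the second, let $b_i=\mathbb P(v_i\in B_i)$. Let $Z_i$ have the law of $v_i$ conditioned on $v_i\notin B_i$, independently of all other variables, with $Z_i=1$ if $b_i=1$. Then $Y_i\le Z_i$. For $I\subseteq\{1,\dots,T\}$, let $v^I$ have coordinates $Z_i$ on $I$ and $Y_i$ elsewhere. Put
$$P(I)=\prod_{i\in I}(1-b_i)\prod_{i\notin I}b_i,\qquad g(I)=\mathbb E\Big[G(v^I)-\sum_{i\in I}m_i(v^I)\Big],\qquad e_j(I)=\mathbb E\,m_j(v^I).$$
With $L=\sum_{I\neq\emptyset}P(I)\sum_{j\notin I}e_j(I)$, we have
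$$\kappa=\frac1{1-\beta}\sum_{I\ne\emptyset}P(I)g(I),\qquad \sum_j\mathbb E[M_j;v_j\in B_j]=\beta\sum_je_j(\emptyset)+L .$$

*Step 1: a lower bound on $\kappa$.* Let $j\notin I$. The function $G-m_j$ does not depend on coordinate $j$, and each $m_i$ with $i\in I$ is nonincreasing in it. Hence
$$g(I\cup\{j\})\ge g(I)-e_j(I).$$
Let $g_0=\min_ig(\{i\})$. Adding the elements of a nonempty $I$ in increasing order gives
$$g(I)\ge g_0-\sum_{j\in I,\ j>\min I}e_j\big(I\cap\{1,\dots,j-1\}\big).$$
Fix $j$ and a nonempty $J\subseteq\{1,\dots,j-1\}$. The sets $I$ with $j\in I$ and $I\cap\{1,\dots,j-1\}=J$ have total probability
$$\frac{(1-b_j)P(J)}{\prod_{i\ge j}b_i}\le\frac{(1-\beta)P(J)}{\beta}.$$
Averaging over $I$ yields $\kappa\ge g_0-L/\beta$.

*Step 2: deviations above $g_0$.* Let $i$ attain the minimum in $g_0$, so that $g_0=\mathbb E\,G(0,Y'_{-i})$. Pass from $Y$ to $(0,Y'_{-i})$ by first replacing $Y_j$ with $Y_j'$ for each $j\ne i$ in turn, and then replacing $Y_i$ with $0$. Before each step, the vector has the law of $Y$.

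In step $j\ne i$, the positive part of the decrease in $G$ has expectation
$$\mathbb E\big(m_j(Y)-m_j(Y_j',Y_{-j})\big)^+\le e_j(\emptyset)-\sigma.$$
In the last step, the decrease is nonnegative and has expectation $e_i(\emptyset)$. By Jensen's inequality,
$$\mathbb E(G(Y)-g_0)^+\le\mathbb E\big(G(Y)-G(0,Y'_{-i})\big)^+\le\sum_je_j(\emptyset)-(T-1)\sigma .$$

By Step 1, $(G-K)^+\le(G-g_0)^++L/\beta+(\kappa-K)^+$. Together with Step 2, this gives
$$\beta\,\mathbb E(G(Y)-K)^+\le\beta\sum_je_j(\emptyset)+L-\beta(T-1)\sigma+\beta(\kappa-K)^+,$$
which is the second inequality in (12).

*Proof of (c).* The assumption means $\Psi_G([0,1]^T)=0$. By (a), it suffices to consider lower intervals, and the cases $\beta\in\{0,1\}$ are immediate. Use the first inequality in (12) if $K\le\kappa$ and the second if $K>\kappa$. ∎

We apply Lemma 2 to the following functions. For $s\in[0,1]$, let $G_s$ be the sum of the $C$ largest numbers among $v_1,\dots,v_T$ and $C$ copies of $s$. With $N(t)=\#\{j:v_j>t\}$ and $N_{-i}(t)=\#\{j\ne i:v_j>t\}$,
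$$G_s=Cs+\int_s^1\min\{C,N(t)\}\,dt,\qquad m_i=\int_s^1 1_{\{v_i>t,\ N_{-i}(t)<C\}}\,dt. \tag{13}$$
Thus $G_s$ meets the assumptions of Lemma 2. Moreover, $M_i$ is the rent (1), with $U_i(0)=0$, of the rule that serves the $C$ highest customers subject to the fixed reserve $s$.

## S.4 Proof of Theorem 2 and Corollary 2

*Theorem 2.* Equation (8) has a solution by continuity. Take $G=G_0=W_C$. Each of the $C$ highest customers has $m_i=v_i-v_{(C+1)}$, and the others have $m_i=0$. Hence (8) is equivalent to $\mathbb E(G-K_0)^+=\sum_i\mathbb EM_i$.

Lemmas 2(c) and 1 provide rebates $\rho_i\ge0$ with sum $(W_C-K_0)^+$ and conditional expectations $M_i$. The payments $\pi_i=v_ix_i-\rho_i$ satisfy (1) and $\pi_i\le v_ix_i$. They are therefore admissible, and they sum to $W_C\wedge K_0$.

CVaR at level $\alpha$ is the average of the quantiles at levels below $\alpha$. For $\alpha\le\alpha^*$, these quantiles are the same for $W_C\wedge K_0$ and $W_C$. Every admissible mechanism has $R\le W_C$, which proves optimality. ∎

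*Corollary 2.* Let $R$ be the revenue of an admissible mechanism with $T$ customers. Let $W_C$, $\Phi_C$ and $K_0$ refer to the market with $T+C$ customers.

Following Kirkegaard (2006), give all unsold units to the extra customers for free, in a fixed order. The resulting mechanism always allocates $C$ units. Hence (2) gives $\mathbb ER\le\mathbb E\Phi_C=\mathbb E[W_C\wedge K_0]$. Since also $R\le W_C$, we obtain for every $y$
$$\mathbb E[R\wedge y]\le\min\big\{\mathbb E[W_C\wedge y],\,\mathbb E[W_C\wedge K_0]\big\}=\mathbb E[(W_C\wedge K_0)\wedge y].$$
This is second-order stochastic dominance, which implies both claims. ∎

## S.5 Proof of Theorem 1 and Corollary 1

Fix the rule and the cap of Proposition 1. The rule is symmetric, and its service probability $\bar x$ is nondecreasing. Put
$$U(t)=\int_0^t\bar x(s)\,ds,\qquad S=(W-K)^+.$$
By (6), $\mathbb ES=\mathbb E[W-\Phi]=T\,\mathbb EU$. For a measurable $B\subseteq[0,1]$, we therefore have two expressions for the same quantity:
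$$\Psi(B):=T\,\mathbb E[U;v_1\in B]-\mathbb E[S;v\in B^T]=\mathbb E[S;v\notin B^T]-T\,\mathbb E[U;v_1\notin B]. \tag{14}$$

It suffices to show that $\Psi(B)\ge0$ for all $B$. Lemma 1 then provides rebates, the payments $\pi_i=v_ix_i-\rho_i$ are admissible with sum $W\wedge K$, and Proposition 1 gives optimality.

Let $a=\mathbb P(v_1\notin B)$. We may assume $0<a<1$, since otherwise $\Psi(B)=0$. Put $q=1-F(r)$ and $\bar f=\max f$. Below, "for large $T$" always refers to a threshold that depends only on $F$.

We use the following inequality of McDiarmid (1989). If a function of $n$ independent variables changes by at most $1$ when one variable changes, then it falls below its mean by $s>0$ or more with probability at most $\exp(-2s^2/n)$.

### S.5.1 One unit

Let $C=1$. The rule has the fixed reserve $s=\tau(0)$, and $\mathbb E\Phi$ is the expected revenue of the second-price auction with this reserve. Thus
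$$s\,\mathbb P(\text{sale})\le\mathbb E\Phi=\mathbb E[W\wedge K]\le K\,\mathbb P(\text{sale}),$$
so $K\ge s$. It follows that $S=(G_s-K)^+$. Since $U=M_i$, Lemma 2(c) gives $\Psi(B)\ge0$ for every $T\ge2$.

### S.5.2 Scarce capacity: $C\le qT/2$

*Comparison with a fixed reserve.* Take $G=G_r$, and write $M=M_i$ and $S_G=(G-K)^+$. Let $\varepsilon$ be the probability that fewer than $C$ of $T-1$ customers have a WTP of at least $r$. Since $C-1\le q(T-1)/2$, we have $\varepsilon\le\exp(-q^2(T-1)/2)$.

A customer with a WTP of at least $r$ is served exactly when he is among the $C$ highest. A customer below $r$ is served with probability at most $\varepsilon$. Furthermore, $0\le G-W\le C$, and $G=W$ if at least $C$ customers have a WTP of at least $r$. Consequently,
$$0\le U-M\le\varepsilon,\qquad S\le S_G,\qquad \mathbb E[S_G-S\mid v_i]\le C\varepsilon .$$

Let $F(t)=1-a$ and $\mathbf B'=[0,t]^T$. Let $\beta,\kappa,\sigma$ be the quantities of Lemma 2(b) for $\mathbf B'$. The first expression in (14) and Lemma 2 give
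$$\Psi(B)\ge\Psi_G(B^T)\ge\Psi_G(\mathbf B')\ge\beta\big[(T-1)\sigma-(\kappa-K)^+\big]. \tag{15}$$
The second expression, a union bound over the customers outside $B$, and Lemma 2 give
$$\Psi(B)\ge\Psi_G(B^T)-\Psi_G([0,1]^T)-Ta(C+1)\varepsilon\ge(1-\beta)(\kappa-K-T^2\varepsilon). \tag{16}$$
Here we used $a\le1-\beta$ and $C+1\le T$.

*A lower bound on the cap.* Any of the $C$ highest customers who is not served has a negative virtual value. Hence
$$K\ge\mathbb E\Phi\ge\mathbb E\Phi_C=C\,\mathbb Ev_{(C+1)},$$
where the equality is Myerson's formula for the auction at the price $v_{(C+1)}$.

Let $r'>r$ satisfy $1-F(r')=3q/4$, and put $r_1=(r+r')/2$. Then $\mathbb P(v_{(C+1)}<r')\le\exp(-q^2T/8)$. Thus $K\ge Cr_1$ for large $T$.

*Case $t\le r_1$.* On $\mathbf B'$, we have $G\le Cr_1\le K$. Hence $\Psi_G(\mathbf B')\ge0$, and (15) gives $\Psi(B)\ge0$.

*Case $t>r_1$.* Let $\zeta=F(r)/F(r_1)<1$. In (13), keep at each level $s$ only the event that $Y_j,Y_j'>s$ while all other coordinates are at most $s$. This yields
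$$\sigma\ge\int_r^t\Big(1-\frac{F(s)}{F(t)}\Big)^2\Big(\frac{F(s)}{F(t)}\Big)^{T-1}ds\ge\frac{F(r)}{\bar f}\int_\zeta^1(1-p)^2p^{T-1}dp\ge\frac{F(r)}{\bar f}\Big(\frac2{T(T+1)(T+2)}-\zeta^T\Big).$$
As $\varepsilon$ is exponentially small, $(T-1)\sigma\ge T^2\varepsilon$ for large $T$. Now (16) gives $\Psi(B)\ge0$ if $\kappa-K\ge T^2\varepsilon$, and (15) gives it otherwise.

### S.5.3 Ample capacity: $C>qT/2$

*Preliminaries.* Let $W^N$ and $\Phi^N$ be the surplus and virtual surplus of the risk-neutral rule, and let $\omega=\mathbb EW^N\le T$. Then $W\ge W^N$ and $\Phi\le\Phi^N$.

Let $s_0>r$ satisfy $1-F(s_0)=q/4$, and put $\gamma=\mathbb E(v_1-s_0)^+/8>0$. By Markov's inequality, the risk-neutral rule serves a customer above $s_0$ with probability at least $1/2$. Its expected rents thus total at least $4\gamma T$. In the auction with reserve $r$, every buyer pays at least $r$ and has a WTP of at most $1$. Hence
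$$r\omega\le\mathbb E\Phi^N\le\omega-4\gamma T,\qquad\text{and in particular}\quad\omega\ge4\gamma T .$$

Changing one WTP changes $W^N$ by at most $1$. Therefore,
$$\mathbb P(W^N<\omega-\gamma T)\le\delta:=\exp(-2\gamma^2T).$$
We take $T$ so large that
$$C\ge4,\qquad \gamma T\ge2,\qquad \delta<\min\{\gamma,0.1\},\qquad (4r\gamma-\delta|\varphi(0)|)\,T\ge4 .$$

*Bounds on the cap.* We claim that
$$4\le K\le\omega-3\gamma T. \tag{17}$$
If $K>\omega-3\gamma T$, then
$$\mathbb E[W\wedge K]\ge(1-\delta)(\omega-3\gamma T)>\omega-4\gamma T\ge\mathbb E\Phi,$$
contrary to (6).

If $K<4$, a customer below $r$ is served only when $W^N<4$, because $\tau(w)=r$ for $w\ge K$. This event has probability at most $\delta$, since $\omega-\gamma T\ge3\gamma T\ge4$. Thus $\mathbb E\Phi\ge r\omega-\delta T|\varphi(0)|\ge4>K$, again contrary to (6).

*Case $a\le\gamma/2$.* Let $E$ be the event $W^N<\omega-2\gamma T$. Outside $E$, (17) gives $S\ge\gamma T$.

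Resampling $v_i$ changes $W^N$ by at most $1\le\gamma T$, so $\mathbb P(E\mid v_i)\le\delta$. It follows that $\mathbb P(E,\ v\notin B^T)\le\delta\min\{1,Ta\}$. On the other hand, $\mathbb P(v\notin B^T)\ge(1-e^{-1})\min\{1,Ta\}$. Therefore,
$$\mathbb E[S;v\notin B^T]\ge\frac{\gamma T}2\min\{1,Ta\}\ge Ta\ge T\,\mathbb E[U;v_1\notin B],$$
and $\Psi(B)\ge0$ by (14).

*Case $a>\gamma/2$.* If $S>0$, then $W>4$. The surplus accumulated before the last customer served then exceeds $3$, so all customers served have a WTP of at least $\tau(3)$. In particular, $v_{(2)}\ge\tau(3)$. Using $S\le T$ and integrating over the two highest WTPs gives
$$\mathbb E[S;v\in B^T]\le T\int_B\left(\int_{[\tau(3),\,t]}T^2\bar f\,\min\{F(s),1-\gamma/2\}^{T-2}\,ds\right)dF(t), \tag{18}$$
where the inner integral is zero for $t<\tau(3)$.

By (4), a customer with WTP $s\ge\tau(3)$ is served whenever at most three others are above him. Hence
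$$\bar x(s)\ge\max\Big\{F(s)^{T-1},\ \tbinom{T-1}{3}(1-F(s))^3F(s)^{T-4}\Big\}.$$
For large $T$, we have
$$\tbinom{T-1}3(\gamma/4)^3\ge T^2\bar f\qquad\text{and}\qquad(1-\gamma/4)^{T-1}\ge T^2\bar f\,(1-\gamma/2)^{T-2}.$$
Use the first inequality if $1-F(s)\ge\gamma/4$ and the second otherwise. In both cases, the inner integrand of (18) is at most $\bar x(s)$. The inner integral is thus at most $U(t)$, and $\Psi(B)\ge0$.

Taking $T_0$ as the largest of the thresholds in S.5.2 and S.5.3 completes the construction.

### S.5.4 Uniqueness and CVaR

Let $u$ be strictly concave, so that $\theta>0$. An optimal mechanism must attain equality throughout (10). The allocation that maximizes $h(W)+\theta\Phi$ is almost surely unique, because ties among WTPs and equalities in (4) have probability zero. Moreover, $W\wedge K$ is the only maximizer of $u(z)-\theta z$ over $z\le W$. This proves the last statement of Theorem 1. ∎

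For Corollary 1, let $V(y)$ be the supremum of $\mathbb E[R\wedge y]$ over admissible mechanisms. By (3), the optimal CVaR is $\sup_y\{V(y)-(1-\alpha)y\}/\alpha$. The function $V$ is 1-Lipschitz, equals $y$ for $y\le0$, and is constant for $y\ge C$. The supremum is thus attained in $[0,C]$.

For every $\theta\in[0,1]$, we have $R\wedge y\le(1-\theta)(W\wedge y)+\theta R$. As in (10), $V(y)$ is therefore at most the expectation in (7). For $u(z)=z\wedge y$, the pair of Proposition 1 has $\theta\in[0,1]$ and $h(w)=(1-\theta)(w\wedge y)$. Theorem 1 shows that the bound is attained at this $\theta$. ∎

## S.6 Proof of Theorem 3

Let $H=(1-F)/f$, so that $H'=1-\varphi'<1$ and $\varphi'=2+Hf'/f$. Let $\bar y=1-\int_r^1F(s)^{T-1}ds$. This is the highest equilibrium bid in the first-price auction with reserve $r$.

*Step 1: a list-price mechanism for each $y\in(0,\bar y)$.* Fix $z\in(0,1)$. For $\ell\in[0,z\wedge r]$, let $d=\int_\ell^zF(s)^{T-1}ds/\chi(z)$, and consider the equation
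$$\ell f(\ell)+F(\ell)=F(z)+(1-F(z))\frac{d}{d+H(z)}. \tag{19}$$

The left-hand side has derivative $f\cdot(2+\ell f'/f)\ge f\min\{2,\varphi'\}>0$, because $0\le\ell\le H(\ell)$. The right-hand side is nonincreasing in $\ell$. At $\ell=0$, the left-hand side is the smaller one. At $\ell=z\wedge r$, it is the larger one: if $z\le r$, then $d=0$, and if $z>r$, the left-hand side equals $1$.

Hence (19) has a unique root $\ell(z)\in(0,z\wedge r)$, which is continuous in $z$. The list price $y=z-d$ lies in $(0,z)$ and is continuous in $z$. It tends to $0$ as $z\to0$. As $z\to1$, we have $\ell(z)\to r$ and $y\to\bar y$. Every $y\in(0,\bar y)$ is therefore obtained.

*Step 2: this mechanism maximizes $\mathbb E[R\wedge y]$.* Put $c=d^2/(d+H(z))$ and
$$\lambda(t)=\begin{cases}1,&t<z,\\[2pt] c\,\dfrac{t-y+H(t)}{(t-y)^2},&t\ge z,\end{cases}\qquad\qquad\mu(t)=\int_t^1\lambda\,dF .$$
We have $\lambda(z)=1$. On $[z,1]$, the derivative of $\lambda$ has the sign of $(H'-1)(t-y)-2H<0$. Thus $0<\lambda\le1$ and $0\le\mu\le1-F$. Differentiation confirms that $\mu(t)=c(1-F(t))/(t-y)$ for $t\ge z$.

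For any admissible winner-pay mechanism,
$$R\wedge y\le\sum_i\big[\lambda(v_i)\pi_i+(1-\lambda(v_i))\,y\,x_i\big].$$
By (1) and $U_i(0)\ge0$,
$$\mathbb E[\lambda(v_i)\pi_i]\le\mathbb E\Big[\Big(\lambda(v_i)v_i-\frac{\mu(v_i)}{f(v_i)}\Big)x_i\Big].$$
Consequently,
$$\mathbb E[R\wedge y]\le\mathbb E\sum_i\psi(v_i)x_i,\qquad\text{where}\quad\psi(t)=y+\lambda(t)(t-y)-\frac{\mu(t)}{f(t)}. \tag{20}$$

The function $\psi$ is continuous and equals the constant $y+c$ on $[z,1]$. On $[0,z)$, it equals $t-\mu/f$, with derivative $2+\mu f'/f^2\ge\min\{2,\varphi'\}>0$. Equation (19) states that $\psi(\ell)=0$.

The list-price mechanism thus maximizes $\sum_i\psi(v_i)x_i$ for every profile. It also attains equality in (20). Indeed, $U_i(0)=0$, winners below $z$ have $\lambda=1$ and pay less than $y$, and all other winners pay $y$.

*Step 3: the choice of $y$.* Let $J(y)$ be the supremum of $\mathbb E[R\wedge y]-(1-\alpha)y$ over admissible winner-pay mechanisms. As in S.5.4, $J$ attains its maximum at some $y^*$.

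A sufficiently low posted price sells with probability above $1-\alpha$, so $J(y^*)>0$. Since $J(y)\le0$ for $y\le0$, we have $y^*>0$.

Let $R_1\le\bar y$ be the revenue of the first-price auction with reserve $r$, which maximizes expected revenue. For $y\ge\bar y$, we have $J(y)\le\mathbb ER_1-(1-\alpha)\bar y$. Since $R_1$ has no atom at $\bar y$, there is $y'<\bar y$ with $\mathbb P(R_1>y')<1-\alpha$. Then
$$J(y')\ge\mathbb ER_1-(\bar y-y')\,\mathbb P(R_1>y')-(1-\alpha)y'>\mathbb ER_1-(1-\alpha)\bar y .$$

Hence $y^*\in(0,\bar y)$. By (3) and Step 2, the list-price mechanism for $y^*$ maximizes CVaR. Its list price maximizes (3) for its own revenue and is therefore an $\alpha$-quantile. Its floor is below $r$ by Step 1. ∎
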